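# Any gain over the standard quantum limit enables an exponential advantage for learning a bosonic random displacement channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that an exponential entanglement-enabled advantage in learning bosonic channels needs neither growing squeezing nor vanishing loss. Take any single-mode sensor, with arbitrary internal noise, that beats heterodyne detection by any margin in estimating a Gaussian displacement of mean energy above one photon. We construct an $n$-mode random displacement channel that this sensor distinguishes from thermal noise with one sample, while every entanglement-free scheme needs $e^{\Omega(n)}$ samples. The lower bound allows unlimited energy, concatenation, collective measurements and full prior knowledge of the task. It follows that Bell sampling has an exponential advantage exactly when its effective squeezing is positive, and that every entangled two-mode Gaussian state provides one. If the competitor suffers the same loss, any nonzero squeezing and transmission suffice. For a related task we obtain an explicit exponent at realistic squeezing and loss.

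---

Entanglement with a quantum memory can reduce exponentially the number of experiments needed to learn about a system [1, 2]. Oh et al. [3] established this for random displacement channels on $n$ bosonic modes, and their scheme has since been run on a photonic platform [4]. It estimates the channel's characteristic function from a number of samples independent of $n$, whereas entanglement-free schemes need exponentially many.

That separation uses squeezing $r=\Omega(\log n)$ and loss $O(1/n)$. A fixed device has neither. With fixed effective squeezing $r_{\rm eff}$ and queries $|\beta|^2\le\kappa n$, the scheme of Ref. [3] uses about $\exp(2e^{-2r_{\rm eff}}\kappa n)$ samples, and heterodyne detection uses about $\exp(2\kappa n)$. Both costs are exponential, and one is a fixed power of the other.

Similar limitations appear elsewhere. Constant noise removes the exponential advantage in purity testing and Pauli shadow tomography [5]. The separation for continuous signals in Ref. [6] requires squeezing that grows with the problem. Occasional strong squeezing lowers the mean energy cost [7], but does not address loss. For learning qubit *states*, code structure can preserve an advantage below a noise threshold [5, 8]. For channels, every entangled state gives some advantage in some discrimination task [9], but bound entanglement gives no exponential advantage in Pauli channel learning with incoherent adaptive protocols [10]. To our knowledge, no superpolynomial separation from all entanglement-free schemes was known for displacement channels at fixed squeezing and loss.

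In this work we prove a separation between one sample and $e^{\Omega(n)}$ samples for a fixed noisy device. The only requirement is that the device beat the standard quantum limit of single-mode metrology. This also supplies a link between metrology and channel learning, which Ref. [3] raised as an open direction. The device reads one mode at a time and uses no quantum error correction.

The main new step shows that, for a family of channels, every entanglement-free experiment can be simulated from an attenuated copy of one quantum state. We combine this with known ideas: partial transposition as in data hiding [11], reduction of a channel to an environment state [12], amplification by parities [13], and wiretap coding [14]. The simulation is related to the beam-splitter argument of Caves and Wódkiewicz [15], which Ref. [3] also uses.

*Problem Setup.—* A probability distribution $p$ on $\mathbb C^n$ defines the channel
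$$\Lambda_p(\rho)=\int d^{2n}\alpha\;p(\alpha)\,D(\alpha)\rho D(\alpha)^\dagger .$$
One use of $\Lambda_p$ is one sample. Write $g_v(\alpha)=(\pi v)^{-n}e^{-|\alpha|^2/v}$. The *thermal channel* $\Lambda_{g_\nu}$ adds $\nu$ photons per mode.

To *learn $\Lambda_p$ at resolution $\mu$* is to estimate $(p*g_\mu)(A)$ for a queried event $A\subseteq\mathbb C^n$, with error at most $\epsilon$ and success probability at least $2/3$. No promise is made about $p$.

A general scheme runs in rounds. In round $j$ it holds a state $\rho_j$ on registers $SR$. It sends $S$ through $\ell_j$ parallel copies of the channel, keeps $R$, and then applies any quantum operation. It uses $N=\sum_j\ell_j$ samples.

The scheme has *entanglement at most $E$* if $\|\rho_j^{T_S}\|_1\le e^E$ in every round, where $T_S$ is the partial transpose. It is *entanglement-free* if every $\rho_j$ is separable across $S:R$, which gives $E=0$. A memory of $q$ qubits together with classical records gives $E\le q\log2$.

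Entanglement-free schemes may use non-Gaussian probes of any energy, entangled across modes and across parallel uses. They may feed outputs back into the channel, or store them for a collective measurement. The schemes of Ref. [3] measure after each use and keep only classical data. We call that subclass *prepare-and-measure*.

*Schemes.—* The TMSV+BM scheme [3] probes each mode with half of a two-mode squeezed vacuum and makes a Bell measurement. Let $T_b$ and $T_a$ be the transmissions before and after the channel. Its rescaled outcome is $\alpha+\xi$, with independent noise $\xi\sim g_\mu$ and
$$\mu=e^{-2r_{\rm eff}}=T_be^{-2r}+1-T_b+\frac{1-T_a}{T_a}.\tag{1}$$
Vacuum probes with heterodyne detection give $\mu=1$. By Hoeffding's inequality, counting the outcomes in $A$ learns at resolution $\mu$ from $O(\epsilon^{-2})$ samples. Adding classical noise handles any coarser resolution.

More generally, a *sensor* is any single-mode device, with any probe, ancilla, internal noise and measurement. It is described by the law of its outcome $y$ given $\alpha\in\mathbb C$, and it is applied independently to each mode. For $\alpha\sim g_\nu$, its mean-square error is
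$$\mathrm{MSE}_\nu=\mathbb E\,\big|\alpha-\mathbb E[\alpha\mid y]\big|^2 .$$
If $y=\alpha+\xi$ with independent noise of second moment $\mu$, the linear estimator gives $\mathrm{MSE}_\nu\le\nu\mu/(\nu+\mu)$. Heterodyne detection attains $\nu/(\nu+1)$. This is the standard quantum limit, which entangled probes are known to beat [16].

*Lower bound.—* Our main result turns any such gain into an exponential separation.

**Theorem 1.** *Suppose a sensor has $\mathrm{MSE}_\nu<\nu/(\nu+1)$ for some $\nu>1$. Then there is $c>0$ such that, for all large $n$, there are densities $p_0=g_\nu$ and $p_1$ on $\mathbb C^n$, with all single-mode marginals equal to $g_\nu$, for which:*

*(a) One sample, read by the sensor, distinguishes $\Lambda_{p_0}$ from $\Lambda_{p_1}$ with error probability at most $e^{-cn}$.*

*(b) Every scheme with entanglement at most $E$ that distinguishes them with probability at least $2/3$ uses $N\ge e^{cn-E}$ samples.*

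*If $p_0$ is not required to be $g_\nu$, the pair can be chosen so that sampling the displacements and processing the sensor's data take polynomial time.*

The hypothesis is sharp. At equality, heterodyne detection is a counterexample. For $\nu<1$, a squeezed probe with homodyne detection is a counterexample, since its error approaches $\nu/2<\nu/(\nu+1)$. The theorem also implies that for $\nu>1$ no ancilla-free sensor, Gaussian or not, beats the standard quantum limit.

*Proof sketch.* We take $p=Q_\phi*g_{v-1}$, where $Q_\phi$ is the Husimi function of an $n$-mode state $\phi$ and $v$ is slightly below $\nu$. The channel then acts as a fixed physical operation on two inputs: the *transposed* probe, and $\phi$ attenuated to transmission $t=1/(v+1)$. Transposing a probe that is unentangled with the memory leaves a valid state. An entanglement-free scheme therefore learns no more than it could from the attenuated $\phi$.

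Next we store a bit in the sign of the coherence between $|0\rangle^{\otimes k}$ and $|1\rangle^{\otimes k}$. Attenuation reduces the squared coherence by $t^k$. The sensor's squared response carries a factor $\tau^k$ instead, and the hypothesis gives $\tau>t$. For a large constant $k$, the sensor thus learns much more about the bit than any entanglement-free scheme.

Finally we draw the $n/k$ bits from a linear code whose rate lies between these two amounts of information. The sensor detects the code, while the attenuated state is exponentially close to thermal. Sections S2 and S3 of the Supplemental Material (SM) give the full proof. ∎

The learning task therefore has a sharp transition at the vacuum level (SM S3 D).

**Theorem 2.** *Fix $\mu>0$ and $0<\epsilon\le0.1$. TMSV+BM with $e^{-2r_{\rm eff}}\le\mu$ learns every $n$-mode random displacement channel at resolution $\mu$ from $O(\epsilon^{-2})$ samples. The optimal entanglement-free sample complexity is $O(\epsilon^{-2})$ if $\mu\ge1$, and $e^{\Theta(n)}$ if $\mu<1$. The lower bound holds for a single event known in advance.*

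*Effect of noise.—* Say that a device has an *exponential advantage* if it distinguishes some pair of random displacement channels with one sample and error $e^{-\Omega(n)}$, while its competitors need $e^{\Omega(n)}$ samples. The following thresholds are exact (SM S4).

**Theorem 3.**

1. *TMSV+BM has an exponential advantage over lossless entanglement-free schemes if and only if $r_{\rm eff}>0$.*
2. *Some finite $r$ achieves this if and only if $T_a(1+T_b)>1$. Otherwise every scheme subject to these losses, whatever its probes and memory, is simulated use for use by a lossless entanglement-free scheme.*
3. *If the competitors suffer the same loss after the channel, TMSV+BM has an exponential advantage for all $r,T_a,T_b>0$. This remains true under any finite Gaussian background noise common to both.*
4. *A two-mode Gaussian state, used as probe and ancilla after local operations, yields an exponential advantage if and only if it is entangled.*

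The constant $c$ from our proof of Theorem 1 is very small. We obtain a large exponent in the model of Ref. [3], where the query arrives after the measurements.

In the *catalogue test*, a random list of $\lceil(\nu e^\Delta)^n\rceil$ waveforms is drawn. The channel is either $\Lambda_{g_\nu}$, or it carries a slightly blurred waveform from the list in a quarter of its uses. The list is revealed after the measurements, and the learner must decide correctly with probability $2/3$. SM S5 gives the exact distributions. Define
$$\Gamma(\Delta)=\max_{0\le u\le1}\big[u(\Delta-1)+\log(1+u)\big]=\begin{cases}-\Delta-\log(1-\Delta),&\Delta\le1/2,\\ \Delta-1+\log2,&\Delta\ge1/2,\end{cases}$$
which is positive for $\Delta>0$.

**Theorem 4.** *Let $\nu>1$, $0<\mu<1$ and $0<\Delta<\log\frac{\nu+\mu}{1+\nu\mu}$.*

*(a) Suppose a device returns $\alpha+\xi$, where $\xi$ is independent of the signal and the list, and $|\xi|^2/n\le\mu+o(1)$ in probability. For large $n$ it solves the catalogue test with four samples.*

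*(b) For every $n$, each prepare-and-measure scheme needs $N\ge e^{n\Gamma(\Delta)}/9$ samples.*

The noise in (a) may be non-Gaussian and correlated between modes. For $r=1$, $T_b=1$, $T_a=0.9$ and $\nu=5.56$, values comparable to those in Ref. [3], one may take $\Delta=0.89$. The separation is then four samples against $e^{0.58n}/9$.

*Discussion.—* A fixed noisy Gaussian device can learn from a constant number of samples what every entanglement-free scheme needs exponentially many to learn. For two-mode Gaussian probes, the threshold for this advantage coincides with the threshold for entanglement. A single-mode calibration of the mean-square error is enough to verify the hypothesis of Theorem 1.

The hard channels here are designed, and we do not claim that naturally occurring signals share their structure. Theorem 1 has the strongest competitor and an efficient decoder, but a small exponent. Theorem 4 has a large exponent, but its competitor is restricted and its decoder searches an exponentially long list. Whether one task can combine all these strengths remains open.

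---

# Supplemental Material

## S1. Preliminary

Logarithms are natural, $h$ is the binary entropy, and $|z|$ is the Hamming weight of a binary string. Let $\mathcal L_t$ be pure loss with transmission $t$ on each mode. Define
$$\chi_\phi(\beta)=\mathrm{Tr}[\phi D(\beta)],\qquad Q_\phi(\alpha)=\pi^{-n}\langle\alpha|\phi|\alpha\rangle,\qquad \lambda_p(\beta)=\int p(\alpha)e^{\alpha^\dagger\beta-\beta^\dagger\alpha}d^{2n}\alpha .$$
We use the standard identities
$$\lambda_{g_v}(\beta)=e^{-v|\beta|^2},\qquad \lambda_{Q_\phi}(\beta)=\chi_\phi(\beta)e^{-|\beta|^2/2},\qquad \chi_{\mathcal L_t\phi}(\beta)=\chi_\phi(\sqrt t\beta)e^{-(1-t)|\beta|^2/2}.\tag{S1}$$
The adjoint of $\Lambda_p$ maps $D(\beta)$ to $\lambda_p(\beta)D(\beta)$.

We quote the following results.

- **Good codes** [17]. There are absolute constants $R_1,\delta_1\in(0,1)$ such that, for all large lengths, there is a binary linear code of rate at least $R_1$ that can be encoded, and decoded from any fraction $\delta_1$ of errors, in polynomial time.
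- **Robustness** [18]. A pure state of finite Schmidt rank, with Schmidt probabilities $\lambda_i$, equals $(1+R)\sigma_+-R\sigma_-$ with $\sigma_\pm$ separable and $1+R=(\sum_i\sqrt{\lambda_i})^2$.
- **Duan criterion** [19]. Let $[x,p]=i$. After local Gaussian unitaries, an entangled two-mode Gaussian state has zero mean and satisfies, for some $\eta_1,\eta_2\in(0,1]$,
$$\mathrm{Var}(\sqrt{\eta_1}x_1-\sqrt{\eta_2}x_2)+\mathrm{Var}(\sqrt{\eta_1}p_1+\sqrt{\eta_2}p_2)<\eta_1+\eta_2.\tag{S2}$$
- **Lieb's inequality** [20]. For unit vectors $\psi,\psi'$ of $n$ modes and $u\ge0$,
$$\pi^{-n}\int|\langle\psi'|D(\alpha)|\psi\rangle|^{2+2u}\,d^{2n}\alpha\le(1+u)^{-n},\tag{S3}$$
with equality at $u=0$.
- **von Bahr–Esseen inequality** [21]. Independent centered real variables satisfy $\mathbb E|\sum_jX_j|^{1+u}\le2\sum_j\mathbb E|X_j|^{1+u}$ for $0\le u\le1$.
- **Gamma median** [22]. A $\mathrm{Gamma}(n,1)$ variable has median less than $n$.

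## S2. The signals and their output distributions

Fix a sensor and a value $\nu>1$ as in Theorem 1. In this section, $\mathbb E$ refers to independent displacements $\alpha_i\sim g_\nu$ and the corresponding outcomes $y_i$.

### A. One bit in $k$ modes

For $0<s<\nu-1$, put
$$v=\nu-s,\qquad t=\frac1{v+1},\qquad w_0=\frac1{1+s},\qquad w_1=\frac{s}{(1+s)^2}.$$
Let $\vartheta$ be the single-mode thermal state with mean photon number $s$. Its first two Fock probabilities are $w_0$ and $w_1$. Since $Q_\vartheta=g_{1+s}$ and $Q_{|0\rangle\langle1|}=\alpha g_1=-\partial_{\bar\alpha}g_1$,
$$Q_\vartheta*g_{v-1}=g_\nu,\qquad Q_{|0\rangle\langle1|}*g_{v-1}=\frac\alpha v\,g_v=:f\,g_\nu .\tag{S4}$$

Set $\hat f(y)=\mathbb E[f(\alpha)\mid y]$ and $\tau=\mathbb E|\hat f|^2$. We have $|f(\alpha)|\le\nu|\alpha|$, so by dominated convergence $f\to\alpha/\nu$ in $L^2(g_\nu)$ as $s\to0$. Conditional expectation is an $L^2$ contraction, and therefore
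$$\tau\longrightarrow\frac{\nu-\mathrm{MSE}_\nu}{\nu^2}>\frac1{\nu+1}.$$
Meanwhile $w_0\to1$ and $t\to1/(\nu+1)$. Fix $s$ so small that
$$w_0\tau>t.\tag{S5}$$
This is the only use of the hypothesis on the sensor.

For $k\ge2$, a phase $\varphi$ and a bit $x$, define
$$\phi_x=\vartheta^{\otimes k}+(-1)^x(w_0w_1)^{k/2}\big(e^{i\varphi}|0^k\rangle\langle1^k|+e^{-i\varphi}|1^k\rangle\langle0^k|\big).$$
Its only nondiagonal block is a $2\times2$ matrix with positive diagonal and zero determinant, so $\phi_x$ is a state. By (S4), the probability density $q_x=Q_{\phi_x}*g_{v-1}$ is
$$q_x=g_\nu\Big[1+2(-1)^x(w_0w_1)^{k/2}\,\mathrm{Re}\Big(e^{i\varphi}\prod_{i=1}^kf(\alpha_i)\Big)\Big].$$
Its single-mode marginals are $g_\nu$, because $\mathbb Ef=0$.

Take the conditional expectation of $q_x/g_\nu$ given the outcomes. This shows that the sensor's output law under $q_x$ has density $1+(-1)^xB$ relative to its law under $g_\nu$, where
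$$B=2(w_0w_1)^{k/2}\,\mathrm{Re}\Big(e^{i\varphi}\prod_{i=1}^k\hat f(y_i)\Big).$$
Both signs give probability densities, so $|B|\le1$ and $\mathbb EB=0$. The average of $\mathbb EB^2$ over $\varphi\in\{0,\pi/2\}$ is $2(w_0w_1\tau)^k$. Choose the better phase and define
$$J=\mathbb EB^2\ge2(w_0w_1\tau)^k,\qquad \theta=(tw_1)^k .$$

By (S5), $J/\theta$ grows exponentially in $k$. On the other hand, $h(4\theta)\le4\theta\log\frac e{4\theta}=O(k\theta)$. We can therefore fix $k$ such that
$$4\theta\le\tfrac12,\qquad h(4\theta)\le R_1J/32.\tag{S6}$$
None of these constants depends on $n$.

### B. Detecting a code with one sample

For $m\le n/k$ and a distribution $\mathsf P$ on $\mathbb F_2^m$, let
$$\phi_{\mathsf P}=\sum_x\mathsf P(x)\,\phi_{x_1}\otimes\cdots\otimes\phi_{x_m}\otimes\vartheta^{\otimes(n-km)},\qquad p_{\mathsf P}=Q_{\phi_{\mathsf P}}*g_{v-1}.$$
Thus the channel draws $x\sim\mathsf P$ and displaces block $j$ according to $q_{x_j}$. Call $\mathsf P_0$ and $\mathsf P_1$ *matched* if
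$$\sum_x\big(\mathsf P_0(x)-\mathsf P_1(x)\big)(-1)^{z\cdot x}=0\quad\text{whenever }|z|\le4\theta m.\tag{S7}$$
Section S3 shows that every matched pair is hard to distinguish without entanglement. Here we find a matched pair that the sensor can distinguish.

Take $m=\lfloor n/k\rfloor$. Fewer than $e^{mh(4\theta)}$ nonzero strings have weight at most $4\theta m$. Let $C$ be the span of $d=\lceil mh(4\theta)/\log2\rceil$ independent uniform vectors. A given nonzero string lies in $C^\perp$ with probability $2^{-d}$. By the union bound, some $C$ with $|C|\le2e^{mh(4\theta)}$ has none of these strings in its dual.

Let $\mathsf P_0$ be uniform on $\mathbb F_2^m$ and $\mathsf P_1$ uniform on $C$. They are matched, and $p_{\mathsf P_0}=g_\nu$. The likelihood ratio of the sensor's outcomes is
$$L=\frac1{|C|}\sum_{x\in C}\prod_{j=1}^m\big(1+(-1)^{x_j}B_j\big),$$
where $B_j$ is $B$ evaluated on block $j$. For $|b|\le1$,
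$$1+\frac b2-\sqrt{1+b}=\frac{b^2}{2(1+\sqrt{1+b})^2}\ge\frac{b^2}{12}.$$
Hence $\mathbb E\sqrt{1\pm B}\le e^{-J/12}$. By subadditivity of the square root and (S6), the two error probabilities of the test $L\ge1$ sum to
$$\mathbb E\min(1,L)\le\mathbb E\sqrt L\le\sqrt{|C|}\,e^{-mJ/12}\le\sqrt2\,e^{-mJ/24}.$$
This proves Theorem 1(a).

### C. A pair with polynomial-time decoding

We use Forney's concatenation [17]. Sampling the fixed densities $q_x$ and evaluating the fixed function $B$ count as unit-cost operations.

Fix an integer $\ell$ with $\ell J\ge16$ and $e^{-\ell J/8}\le\delta_1/2$, and put $a=\lfloor\ell J/8\rfloor\ge\ell J/16$. The two output laws of a block have Bhattacharyya coefficient
$$Z=\mathbb E\sqrt{1-B^2}\le1-J/2 .$$
For a linear encoder $G:\mathbb F_2^a\to\mathbb F_2^\ell$, the maximum-likelihood error of every message is at most $\sum_{u\ne0}Z^{|Gu|}$. For uniform $G$, this sum has mean at most
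$$2^a\Big(\frac{1+Z}2\Big)^\ell\le e^{-\ell J/8}\le\frac{\delta_1}2 .$$
Fix $G$ achieving this bound. It is injective because the sum is below one.

Let $m'=\lfloor n/(k\ell)\rfloor$ and $m=\ell m'$. Take a good code of length $am'$, cut each codeword into $m'$ pieces, and encode each piece with $G$. The resulting linear code $C\subseteq\mathbb F_2^m$ has dimension at least $R_1Jm/16$.

Given the codeword, the inner decoding errors are independent. By Hoeffding's inequality, at most a fraction $\delta_1$ of the pieces is wrong, except with probability $e^{-\delta_1^2m'/2}$. The outer decoder then recovers $x$ in polynomial time.

The fraction of strings within distance $4\theta m$ of $C^\perp$ is at most $e^{mh(4\theta)}/|C|$, which is exponentially small by (S6). Choose $z_*$ outside this set, and let $\mathsf P_b$ be uniform on $\{x\in C:z_*\cdot x=b\}$. The sum in (S7) equals
$$\frac2{|C|}\sum_{x\in C}(-1)^{(z+z_*)\cdot x},$$
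which vanishes unless $z+z_*\in C^\perp$. So this pair is matched. The learner distinguishes it by decoding $x$ and computing $z_*\cdot x$.

## S3. Limits for entanglement-free schemes

### A. Simulation from an attenuated state

**Lemma 1.** *Let $v\ge1$ and $t=1/(v+1)$. There is a channel $\mathcal G$ from two modes to one with the following property. For every $n$, every $n$-mode state $\phi$, and every state $\rho$ on $SR$ with trace-class partial transpose,*
$$(\Lambda_{Q_\phi*g_{v-1}}\otimes\mathrm{id}_R)(\rho)=(\mathcal G^{\otimes n}\otimes\mathrm{id}_R)\big(\rho^{T_S}\otimes\mathcal L_t\phi\big).$$

*Proof.* Let $a$ be a mode of $S$, $e$ the corresponding mode of $\mathcal L_t\phi$, and $e_0$ a fresh vacuum mode. Amplify $e$ with gain $(v+1)/2$, using $e_0$ as the idler. Then amplify the result with gain $2$, using $a$ as the idler. Both steps are two-mode squeezing unitaries. Keep only the output mode
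$$a_{\rm out}=a^\dagger+\sqrt{v+1}\,e+\sqrt{v-1}\,e_0^\dagger .$$
This defines $\mathcal G$.

In the Fock basis, $D(\beta)^T=e^{\beta a-\bar\beta a^\dagger}$. The adjoint of $\mathcal G^{\otimes n}$ therefore maps $D(\beta)$ to
$$e^{-(v-1)|\beta|^2/2}\;D(\beta)^T\otimes D(\sqrt{v+1}\,\beta).$$
For bounded $X$ and $O$ we have $\mathrm{Tr}[\rho^{T_S}(X^T\otimes O)]=\mathrm{Tr}[\rho(X\otimes O)]$. This holds for finite Fock truncations of $X$, and it passes to the limit because $\rho$ and $\rho^{T_S}$ are trace class.

By (S1) and $(1-t)(v+1)=v$, the trace of the right side of the lemma against $D(\beta)\otimes O$ is
$$\chi_\phi(\beta)\,e^{-(v-1/2)|\beta|^2}\;\mathrm{Tr}[\rho(D(\beta)\otimes O)].$$
The prefactor equals $\lambda_{Q_\phi*g_{v-1}}(\beta)$, so the left side gives the same value. These traces determine a trace-class operator. ∎

**Lemma 2.** *For $n$-mode states $\psi_0,\psi_1$, let $p_b=Q_{\psi_b}*g_{v-1}$ and $\delta=\|\mathcal L_t\psi_0-\mathcal L_t\psi_1\|_1$. A scheme with entanglement at most $E$ that distinguishes $\Lambda_{p_0}$ from $\Lambda_{p_1}$ with probability $2/3$ satisfies $Ne^E\delta\ge2/3$.*

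*Proof.* Let hybrid $j$ use $\Lambda_{p_0}$ in the first $j$ rounds and $\Lambda_{p_1}$ afterwards. Hybrids $j-1$ and $j$ differ only in round $j$. In both, the input to that round is the state $\rho_j$ that the scheme holds under hypothesis $0$.

Apply Lemma 1 to the $n\ell_j$ modes of that round. Channels contract the trace norm of Hermitian operators, so the two final states differ by at most
$$\|\rho_j^{T_S}\|_1\,\big\|(\mathcal L_t\psi_0)^{\otimes\ell_j}-(\mathcal L_t\psi_1)^{\otimes\ell_j}\big\|_1\le e^E\ell_j\delta .$$
Continuous classical records are handled by conditioning on them and averaging. Summing over $j$ bounds the total distance by $Ne^E\delta$. Success probability $2/3$ requires trace-norm distance at least $2/3$. ∎

### B. Each block reveals at most a weakly excited qubit

Let $|u_x\rangle=\sqrt{1-\theta}\,|0\rangle+(-1)^x\sqrt\theta\,|1\rangle$.

**Lemma 3.** *There is a channel $\mathcal R$ with $\mathcal R(|u_x\rangle\langle u_x|)=\mathcal L_t\phi_x$ for $x=0,1$.*

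*Proof.* Since $\mathcal L_t(|0\rangle\langle1|)=\sqrt t\,|0\rangle\langle1|$,
$$\mathcal L_t\phi_x=(\mathcal L_t\vartheta)^{\otimes k}+(-1)^x\sqrt{w_0^k\theta}\,\big(e^{i\varphi}|0^k\rangle\langle1^k|+\text{h.c.}\big).$$
Define
$$W=\sqrt{\frac{w_0^k}{1-\theta}}\,|0^k\rangle\langle0|+e^{-i\varphi}|1^k\rangle\langle1|.$$
This is a contraction, because $w_0^k+\theta\le w_0+w_1<1$. Direct expansion gives
$$\mathcal L_t\phi_x=W|u_x\rangle\langle u_x|W^\dagger+\Omega,\qquad \Omega=(\mathcal L_t\vartheta)^{\otimes k}-w_0^k|0^k\rangle\langle0^k|-\theta|1^k\rangle\langle1^k| .$$

The state $\mathcal L_t\vartheta$ is diagonal, and its first two entries are at least $w_0$ and $tw_1$. So $\Omega\ge0$. It does not depend on $x$, and $\mathrm{Tr}\,\Omega=1-\|Wu_x\|^2>0$. Take
$$\mathcal R(X)=WXW^\dagger+\mathrm{Tr}[(I-W^\dagger W)X]\,\frac{\Omega}{\mathrm{Tr}\,\Omega}.\qquad∎$$

### C. Proof of Theorem 1(b)

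Let $\mathsf P_0,\mathsf P_1$ be matched. For $x\in\mathbb F_2^m$, write $|u_x\rangle=\bigotimes_j|u_{x_j}\rangle$ and
$$Y=\sum_x\big(\mathsf P_0(x)-\mathsf P_1(x)\big)|u_x\rangle\langle u_x| .$$
By Lemma 3, $\|\mathcal L_t\phi_{\mathsf P_0}-\mathcal L_t\phi_{\mathsf P_1}\|_1\le\|Y\|_1$.

Let $\Pi$ project onto strings of weight at most $2\theta m$. We have
$$\langle z|u_x\rangle=(-1)^{z\cdot x}\sqrt{\theta^{|z|}(1-\theta)^{m-|z|}} .$$
So $\langle z|Y|z'\rangle$ is a multiple of the sum in (S7) evaluated at $z+z'$. Hence $\Pi Y\Pi=0$.

For every $x$, the Chernoff bound gives
$$\|(I-\Pi)u_x\|^2=\Pr[\mathrm{Bin}(m,\theta)>2\theta m]\le e^{-\theta m/3}.$$
Every unit vector $u$ satisfies $\||u\rangle\langle u|-\Pi|u\rangle\langle u|\Pi\|_1\le2\|(I-\Pi)u\|$. Therefore
$$\|Y\|_1=\|Y-\Pi Y\Pi\|_1\le4e^{-\theta m/6}.$$
Lemma 2 now yields
$$N\ge\tfrac16\,e^{\theta m/6-E}.$$
Both pairs of Sec. S2 have $m=n/k-O(1)$. A sufficiently small $c>0$ therefore satisfies all claims of Theorem 1. ∎

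### D. Proof of Theorem 2

The $O(\epsilon^{-2})$ bounds were given in the main text. Let $\mu<1$. The sensor $y=\alpha+\xi$ with $\xi\sim g_\mu$ satisfies the hypothesis of Theorem 1 for every $\nu>1$. Its acceptance event $A$ has
$$(p_0*g_\mu)(A)\le e^{-cn},\qquad (p_1*g_\mu)(A)\ge1-e^{-cn}.$$
Estimating this one probability distinguishes the channels, so it takes at least $e^{cn}$ entanglement-free samples.

For the matching upper bound, take $n$ two-mode squeezed vacua with $e^{-2r}=\mu$. They have $(\sum_i\sqrt{\lambda_i})^2=\mu^{-n}$. Truncate to finite Schmidt rank and renormalize, finely enough that probabilities change by at most $\epsilon/2$ and $1+R\le2\mu^{-n}$.

In the decomposition $(1+R)\sigma_+-R\sigma_-$, choose a term with probability proportional to the absolute value of its coefficient. Probe with that separable state and make the Bell measurement. Record $\pm(1+2R)$ times the indicator of $A$. This estimator is bounded by $4\mu^{-n}$ and has bias at most $\epsilon/2$. Hence $O(\mu^{-2n}\epsilon^{-2})$ samples suffice. ∎

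## S4. Loss, background noise and Gaussian probes

Here we prove Theorem 3.

*Part 1.* If $\mu<1$ in Eq. (1), apply Theorem 1. If $\mu\ge1$, heterodyne detection followed by classical noise reproduces the outcomes exactly.

*Part 2.* As $r\to\infty$, $\mu$ decreases to $1/T_a-T_b$. This limit is below one exactly when $T_a(1+T_b)>1$.

Otherwise put $T=T_aT_b$, so that $T_a\le1-T$. The channel $\mathcal L_{T_a}\circ\Lambda_p\circ\mathcal L_{T_b}$ is a beam splitter of transmission $T$ whose other port holds the coherent state $|\sqrt{T_a/(1-T)}\,\alpha\rangle$, with $\alpha\sim p$. The averaged state of that port is
$$\mathcal L_{T_a/(1-T)}\big(\Lambda_p(|0\rangle\langle0|)\big).$$
One lossless use of $\Lambda_p$ on a fresh vacuum probe therefore implements one lossy use on any input. The simulating scheme is entanglement-free.

*Part 3.* Let the background be $\Lambda_{g_{\nu_0}}$ with $\nu_0\ge0$, acting after the loss. Noise added before the loss has the same form with a rescaled variance. Then
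$$\Lambda_{g_{\nu_0}}\circ\mathcal L_{T_a}\circ\Lambda_p=\Lambda_{p'}\circ\mathcal L_{T_a},$$
where $p'$ is the law of $\alpha'=\sqrt{T_a}\,\alpha+w$ with $w\sim g_{\nu_0}$. Local loss preserves separability, so each competitor is an entanglement-free scheme for $\Lambda_{p'}$.

TMSV+BM reads $\alpha'$ with Gaussian noise of variance
$$T_a\mu=1-T_aT_b(1-e^{-2r})<1 .$$
Apply the construction of Sec. S2 with $\nu>1+\nu_0$ and $s<\nu-1-\nu_0$. Each hard density $p'=Q_\phi*g_{v-1}$ is then realized by giving $\sqrt{T_a}\,\alpha$ the law $Q_\phi*g_{v-1-\nu_0}$.

*Part 4.* A separable state gives an entanglement-free scheme. For an entangled state, arrange (S2) and attenuate mode $i$ with transmission $\eta_i$. The added vacuum noise contributes $2-\eta_1-\eta_2$, so afterwards
$$\mathrm{Var}(x_1-x_2)+\mathrm{Var}(p_1+p_2)<2 .$$
The Bell measurement returns $\alpha+\xi$, with $\xi$ independent of $\alpha$ and $\mathbb E|\xi|^2$ equal to half of this sum. Theorem 1 applies. ∎

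## S5. An explicit exponent

Here we prove Theorem 4. Put
$$b=1/\nu,\qquad P=\nu-b,\qquad V=1-b^2=P/\nu,\qquad M=\lceil(\nu e^\Delta)^n\rceil .$$
Let $\mathcal B$ be the centered ball with $g_P(\mathcal B)=1/2$. By the bound on the Gamma median, its squared radius is less than $Pn$. Hence $g_P\ge(\pi eP)^{-n}$ on $\mathcal B$.

The catalogue $\gamma_1,\dots,\gamma_M$ consists of independent draws from $g_P$ conditioned on $\mathcal B$. In each use, the displacement is $\alpha=\gamma+w$ with independent $w\sim g_b$. The two hypotheses are equally likely:

- **Null.** $\gamma\sim g_P$, so the channel is $\Lambda_{g_\nu}$.
- **Signal.** Draw $\gamma\sim g_P$. If $\gamma\in\mathcal B$, replace it with probability $1/2$ by a uniform catalogue entry.

Success probabilities are averaged over the catalogue.

### A. Four samples suffice

We use a correlation test, in the spirit of Ref. [23]. The assumption on $\Delta$ lets us choose $\eta$ with
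$$\frac{b+\mu}{\nu+\mu}<\eta<\frac1{\nu e^\Delta}.$$
Declare a signal if some outcome $\zeta$ and some entry $\gamma_j$ satisfy
$$1-\frac{|\gamma_j^\dagger\zeta|^2}{|\gamma_j|^2|\zeta|^2}\le\eta.\tag{S8}$$

Under the null, $\gamma_j$ has a uniform direction independent of $\zeta$, so (S8) has probability $\eta^{n-1}$. The false-alarm probability is at most $4M\eta^{n-1}\to0$.

If a sample carries $\gamma_j$, then $\zeta=\gamma_j+\xi'$ with $\xi'=w+\xi$. Independence and isotropy give, in probability,
$$|\gamma_j|^2/n\to P,\qquad \gamma_j^\dagger\xi'/n\to0,\qquad |\xi'|^2/n\le b+\mu+o(1).$$
The left side of (S8) is then at most
$$\frac{|\xi'|^2}{|\zeta|^2}\le\frac{b+\mu}{\nu+\mu}+o(1).$$
Each sample carries an entry with probability $1/4$. So the miss probability is at most $(3/4)^4+o(1)<1/3$.

### B. An uncertainty relation for the posterior

**Lemma 4.** *Under the null, send any $n$-mode state $\rho$ through the channel and observe an effect $0\le F\le I$ of nonzero probability. For $u\ge0$, the posterior density $K$ of $\gamma$ satisfies*
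$$\int K^{1+u}\le(1+u)^{-n}(\pi V)^{-un}.$$

*Proof.* Let $x=\sqrt{(1-b)/(1+b)}$, $\sigma=V^{-1/2}$ and $H_z=D(z)x^{\hat n}D(z)^\dagger$, where $\hat n$ is the total photon number. We claim that, for a constant $C_0>0$ independent of $\gamma$ and $\rho$,
$$g_P(\gamma)\,\Lambda_{g_b}\big(D(\gamma)\rho D(\gamma)^\dagger\big)=C_0\int d^{2n}z\;H_zD(\sigma\gamma)H_z\,\rho\,H_zD(\sigma\gamma)^\dagger H_z.\tag{S9}$$

Both sides are bounded maps of $\rho$ on the trace class. For the right side, this holds because $\|H_z\|\le1$ and $\int H_z^2\,d^{2n}z$ is a finite multiple of $I$. Coherent-state projectors span a dense subspace of the trace class, and an operator is determined by its Husimi function. It therefore suffices to take a coherent input $|a\rangle$ and compare expectations in a coherent state $|a'\rangle$.

With $d=a-a'$, the left side is a constant times
$$\exp\!\Big(-\frac{|\gamma|^2}P-\frac{|d+\gamma|^2}{1+b}\Big).$$
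Since $x^{\hat n}|a\rangle=e^{-(1-x^2)|a|^2/2}|xa\rangle$, the integrand on the right is
$$\exp\!\Big(-(1-x^2)\big(|a-z|^2+|a'-z|^2\big)-|xd+\sigma\gamma|^2\Big).$$
Its integral is a constant times $\exp\big(-\tfrac12(1-x^2)|d|^2-|xd+\sigma\gamma|^2\big)$. The two exponents agree, because
$$\frac{1+x^2}2=x\sigma=\frac1{1+b},\qquad \sigma^2=\frac1P+\frac1{1+b}.$$
This proves (S9).

Take the trace of (S9) against $F$, and diagonalize the positive trace-class operators $H_zFH_z$ and $H_z\rho H_z$. This writes $K$ as a mixture of the probability densities
$$(\pi V)^{-n}|\langle\psi'|D(\sigma\gamma)|\psi\rangle|^2,$$
with unit vectors $\psi,\psi'$. Each satisfies the claimed bound by (S3). Jensen's inequality finishes the proof. ∎

### C. Lower bound for prepare-and-measure schemes

The remaining step is a soft-covering argument [24]. Fix one round, its probe and an effect $F$, and put $\ell(\gamma)=K(\gamma)/g_P(\gamma)$. The ratio of the probabilities of $F$ under the signal and the null is
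$$L=1+\frac1{4M}\sum_{j=1}^M\big(\ell(\gamma_j)-\mathbb E_{\rm cat}\ell(\gamma_1)\big),$$
where $\mathbb E_{\rm cat}$ averages over the catalogue. Thus $\mathbb E_{\rm cat}L=1$. Also $L\ge1/2$, since $\mathbb E_{\rm cat}\ell(\gamma_1)=2\int_{\mathcal B}K\le2$.

Let $u\in[0,1]$ attain the maximum in $\Gamma(\Delta)$. Lemma 4 gives
$$\mathbb E_{\rm cat}\ell(\gamma_1)^{1+u}=2\int_{\mathcal B}K^{1+u}g_P^{-u}\le2(e\nu)^{un}(1+u)^{-n}.$$
For a nonnegative variable $X$, we have $\mathbb E|X-\mathbb EX|^{1+u}\le2\mathbb EX^{1+u}$. The von Bahr–Esseen inequality then yields
$$\mathbb E_{\rm cat}|L-1|^{1+u}\le2M^{-u}(e\nu)^{un}(1+u)^{-n}\le2e^{-n\Gamma(\Delta)}.$$
For $L\ge1/2$,
$$L-1-\log L\le\min\{|L-1|,|L-1|^2\}\le|L-1|^{1+u}.$$
Hence $\mathbb E_{\rm cat}[-\log L]\le2e^{-n\Gamma(\Delta)}$.

Now average over the null outcomes of a finite measurement. The relative entropy of the null outcome law with respect to the signal law has catalogue average at most $2e^{-n\Gamma(\Delta)}$. For continuous outcomes, the same bound follows from refining finite partitions and monotone convergence.

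Under the null, the adaptive history is independent of the catalogue. The chain rule therefore bounds the average relative entropy of the whole transcript by $2Ne^{-n\Gamma(\Delta)}$. Success probability $2/3$ requires average total variation distance at least $1/3$. Pinsker's and Jensen's inequalities give
$$\tfrac29\le2Ne^{-n\Gamma(\Delta)},$$
which is Theorem 4(b). ∎
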